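# The Complexity of Approximating Solutions of Linear Differential Equations with Constant Coefficients by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the functions on $[0,1]^s$ that satisfy a Lipschitz condition of order $\alpha>0$ in $L^p$, $1\le p\le\infty$, and are weak solutions of a system $P(\partial)f=0$ of linear equations with constant real coefficients. Let $t\ge1$ be the dimension of the complex zero set of the symbols. We prove that, up to logarithmic factors, $\epsilon^{-t/\alpha}$ logistic neurons in one hidden layer are necessary and sufficient to approximate these functions within $\epsilon$ in $L^p$, the weights being real and unrestricted. For homogeneous symbols the upper bound holds for every smooth non-polynomial activation. For a single elliptic equation and $p=2$, we also prove that the gain depends on very large weights: with outer weights of size $\exp(n^{o(1)})$, the error of $n$ logistic neurons is at least $n^{-\alpha/s-o(1)}$, whereas with unrestricted weights it is $n^{-\alpha/(s-1)+o(1)}$.

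**Key words:** Sigmoidal Networks, Approximation Theory, Partial Differential Equations

## 1 Introduction

Networks with one hidden layer and a continuous non-polynomial activation are dense in the continuous functions on a cube (see [1]). The *complexity problem* asks how many neurons are needed to reach accuracy $\epsilon$ on a given class.

For classes defined by smoothness alone, the exponent is known. Mhaskar [2] showed that $n$ neurons approximate functions of $s$ variables with $\alpha$ derivatives within $O(n^{-\alpha/s})$. Fu and Wang [3] recently obtained this order in $L^2$ with a prescribed hidden layer and polynomially bounded outer weights. For the logistic activation with unrestricted weights, Maiorov and Meir [4] proved a lower bound of order $(n\log n)^{-\alpha/s}$. Montaña and Borges [5] considered general compact subsets of $L^1$. They proposed lower bounds in terms of the oscillation of the class, and raised the question of which classes of integrable functions can be approximated optimally.

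Solutions of differential equations are a natural test for that question, because they oscillate less than their smoothness suggests. Harmonic functions, for instance, have only about $N^{s-1}$ degrees of freedom at resolution $1/N$. Trefftz methods exploit this by using exact solutions as trial functions (see, for example, [6]). It is not clear that a network can do the same. The exponential solutions $e^{\zeta\cdot x}$ have complex frequencies $\zeta$, while the weights of a neuron are real, and a harmonic function of the form $h(w\cdot x)$ with $w$ real must be affine.

We determine the complexity, up to logarithms, for every system with constant real coefficients. The number of variables is replaced by the dimension $t$ of the complex zero set of the symbols, and the number of logistic neurons is
$$\epsilon^{-t/\alpha}\quad\text{up to powers of }\log(1/\epsilon).$$
This holds even if the zero set has no real point. We have $t=s-1$ for the Laplace, Helmholtz, heat and wave equations, and $t=s/2$ for real parts of holomorphic functions.

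We then show, in $L^2$ and for a family of equations containing all elliptic ones, that the whole gain in the exponent is lost when the outer weights are polynomially bounded. Thus this common restriction changes the approximation exponent of a classical function class. To our knowledge both results are new.

Two earlier phenomena are closely related. Oskolkov [7] found that coalescing directions improve the approximation of harmonic functions in a disc by ridge functions. There the profiles are arbitrary, and only the directions are counted. Parolin, Huybrechs and Moiola [8] showed that real plane waves need exponentially large coefficients to approximate evanescent Helmholtz solutions. Our upper bound uses the duality method of Malgrange and Ehrenpreis (see [9, Ch. 7]). Other borrowed ideas are credited where they occur.

Section 2 states the results. Section 3 constructs real weights that imitate complex frequencies. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats restricted weights.

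## 2 Main Results

Let $\Omega=[0,1]^s$. We write $\Pi_n$ for the set of functions
$$g(x)=\sum_{k=1}^n a_k\,\sigma(w_k\cdot x+b_k),\qquad a_k,b_k\in\mathbb R,\quad w_k\in\mathbb R^s. \tag{1}$$
Unless stated otherwise, $\sigma(y)=1/(1+e^{-y})$. For $K\subset L^p(\Omega)$ put
$$\varepsilon_n(K)_p=\sup_{f\in K}\ \inf_{g\in\Pi_n}\|f-g\|_{L^p(\Omega)}.$$
We define $\varepsilon_{n,M}(K)_p$ in the same way, under the restriction $|a_k|\le e^M$ for all $k$. The $w_k$ and $b_k$ are never restricted.

**Definition 1.** Let $\mathcal P$ be a set of real polynomials in $s$ variables. Its *characteristic dimension* $t$ is the complex dimension of
$$V=\{\zeta\in\mathbb C^s: P(\zeta)=0\text{ for all }P\in\mathcal P\}.$$
For $\alpha>0$, $m=\lceil\alpha\rceil$ and $1\le p\le\infty$, the class $H_p^\alpha(\mathcal P)$ consists of the real functions $f$ on $\Omega$ such that:

1. $\|f\|_p\le1$, and $\|\Delta_h^m f\|_p\le|h|^\alpha$ for all $h\in\mathbb R^s$. The norm of the $m$-th difference is taken over $\{x: x,\ x+mh\in\Omega\}$.
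2. $P(\partial)f=0$ in the interior of $\Omega$, in the sense of distributions, for every $P\in\mathcal P$.

For $\mathcal P=\{0\}$, $p=\infty$ and $\alpha\le1$ this is the Lipschitz class of [5], and $t=s$.

**Theorem 1.** *Let $\mathcal P$ have characteristic dimension $t\ge1$, let $\alpha>0$ and let $1\le p\le\infty$. There are $c,C>0$ such that for all $n\ge2$*
$$c\,(n\log n)^{-\alpha/t}\ \le\ \varepsilon_n\big(H_p^\alpha(\mathcal P)\big)_p\ \le\ C\,n^{-\alpha/t}(\log n)^{\alpha+\alpha/t}. \tag{2}$$
*If the polynomials in $\mathcal P$ are homogeneous, the upper bound $Cn^{-\alpha/t}(\log n)^\alpha$ holds for every non-polynomial $\sigma\in C^\infty(\mathbb R)$. In both upper bounds the $w_k$ and $b_k$ can be chosen independently of the target function.*

**Theorem 2.** *Let $s\ge2$ and let $P$ be a real polynomial with principal part $P_0$. Suppose that, for some coordinate vector $e_j$ and some real $\xi\perp e_j$, the polynomial $\rho\mapsto P_0(\xi+\rho e_j)$ is not identically zero and has a non-real root. For each $\alpha>0$ there are $c,C>0$ such that*
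$$\varepsilon_{n,M}\big(H_2^\alpha(\{P\})\big)_2\ \ge\ c\,M^{-C}\,n^{-\alpha/s}\qquad(n\ge2,\ M\ge\log n). \tag{3}$$

The hypothesis holds for every elliptic $P$ of positive degree, and for the heat and wave equations with at least two space variables. A single non-constant polynomial has $t=s-1$, so the two theorems give the following separation.

**Corollary 1.** *For $P$ as in Theorem 2, the $L^2$ error on $H_2^\alpha(\{P\})$ is $n^{-\alpha/(s-1)+o(1)}$ with unrestricted weights. It is at least $n^{-\alpha/s-o(1)}$ with outer weights of size $\exp(n^{o(1)})$. For harmonic functions on a square these two orders are $n^{-\alpha+o(1)}$ and $n^{-\alpha/2-o(1)}$.*

*Remark 1.* By (2), the least number of neurons that gives a small accuracy $\epsilon$ lies between $c\,\epsilon^{-t/\alpha}/\log(1/\epsilon)$ and $C\epsilon^{-t/\alpha}\log^{t+1}(1/\epsilon)$. We do not close this logarithmic gap.

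*Remark 2.* Each component of a solution of a square matrix system is annihilated by the determinant of the system. Hence the upper bound, with $t=s-1$, also applies to the components of solutions of the Stokes and Lamé equations.

Below, $c$ and $C$ are positive constants that may depend on $s,\mathcal P,\alpha,p$ and on constants fixed earlier. We write $B_\rho$ for the ball of radius $\rho$ about the origin.

## 3 Real weights for complex frequencies

Write $\zeta=(\zeta',\zeta'')\in\mathbb C^t\times\mathbb C^{s-t}$, and split $x$ in the same way. When $t=s$, products over $j>t$ equal $1$, and sums and maxima over $j>t$ equal $0$.

**Lemma 1.** *After an invertible real linear change of variables, the ideal generated by $\mathcal P$ contains real polynomials*
$$F_j(\zeta',\zeta_j)=\zeta_j^d+(\text{terms of lower degree in }\zeta_j),\qquad t<j\le s, \tag{4}$$
*of total degree $d$. They can be taken homogeneous if the members of $\mathcal P$ are. The projection $\zeta\mapsto\zeta'$ maps $V$ onto $\mathbb C^t$, and $|\zeta|\le C(1+|\zeta'|)$ on $V$.*

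*Proof.* This is Noether normalization. Let $I^h\subset\mathbb R[\zeta_0,\zeta]$ be the homogenized ideal. The graded ring $\mathbb R[\zeta_0,\zeta]/(I^h,\zeta_0)$ has dimension $t$, so in generic real coordinates it is finite over $\mathbb R[\zeta']$. By the graded Nakayama lemma, $\mathbb R[\zeta_0,\zeta]/I^h$ is finite over $\mathbb R[\zeta_0,\zeta']$. Each $\zeta_j$ therefore satisfies a homogeneous monic equation.

Set $\zeta_0=1$ and take powers to equalize the degrees. For a homogeneous ideal, keep only the top-degree parts. The projection is finite and $\dim V=t$, so it is onto. The last assertion is the usual bound for the roots of (4). ∎

An affine change of variables preserves $\Pi_n$ and alters the class only by constant factors. In Sections 3–5 we may therefore assume (4), and that $\Omega$ is a parallelepiped containing $B_{3\sqrt s}$.

The estimates of this section hold uniformly for all systems $F=(F_j)$ of the form (4), of total degree $d$ and with bounded coefficients. Put
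$$\nu=2(s-t)+1,\qquad E_j=F_j^\nu,\qquad q=\nu d,\qquad Z(z)=(z-1)(z-2)\cdots(z-q).$$
For a compactly supported measure or distribution $\mu$, let $\hat\mu(\zeta)=\langle\mu,e^{\zeta\cdot x}\rangle$. Let $H(\zeta)=\max_{x\in\Omega}\operatorname{Re}\zeta\cdot x$. This function is convex, Lipschitz and non-negative. Finally, let $W_D$ be the space of real polynomials $u$ with
$$\partial_j^Du=0\quad(j\le t),\qquad E_j(\partial)u=0\quad(j>t).$$

**Proposition 1.** *Fix $A>0$. For all large $N$ there is a space $W$, spanned by at most $CN^t\log N$ functions $e^{w\cdot x}$ with $w\in\mathbb R^s$, with the following property. Every real measure $\mu$ on $\Omega$ of total variation at most $1$ that annihilates $W$ satisfies*
$$|\hat\mu(\zeta)|\le C\big(|F(\zeta)|+N^{-A}\big)^\nu e^{H(\zeta)}\qquad(|\zeta|\le N). \tag{5}$$
*If $F$ is homogeneous, then $W=W_D$ also has this property, for some $D\le CN$.*

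We first recall Hermite interpolation. Let $Y_j$, $t<j\le s$, be monic polynomials of degree $q$ in one variable, and let $G$ be entire in $z=(z_{t+1},\dots,z_s)$. Successive division gives
$$G=\sum_jY_j(z_j)G_j+\mathcal RG,$$
where the $G_j$ are entire and $\mathcal RG$ has degree less than $q$ in each variable. Explicitly,
$$\mathcal RG(z)=\oint G(u)\prod_j\Big(1-\frac{Y_j(z_j)}{Y_j(u_j)}\Big)\frac{du_j}{2\pi i\,(u_j-z_j)}, \tag{6}$$
over circles enclosing all the roots. We use two consequences.

- If the roots are simple and $G$ vanishes on their Cartesian product, then $\mathcal RG=0$.
- If the roots and the $z_j$ are $O(N)$, then $|\mathcal RG(z)|\le C\max_{|u_j|=CN}|G(u)|$.

**Lemma 2.** *If $\Delta$ is the closed polydisc of radius $2$ about $z$, then*
$$|G(z)|\le C\max_j|Y_j(z_j)|\,\sup_\Delta|G|+C\sup_\Delta|\mathcal RG|,$$
*with $C$ depending only on $s$ and $q$.*

*Proof.* We may assume $\max_j|Y_j(z_j)|\le1$. About each $z_j$ choose a circle of radius in $[1,2]$ that stays at distance at least $1/(2q+2)$ from the roots of $Y_j$. On this circle $|Y_j|\ge c$.

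Take the integral (6) over these circles, with $h=G-\mathcal RG=\sum_j Y_jG_j$ in place of $G$. It vanishes, because the $j$-th summand of the integrand is entire in $u_j$. Subtracting it from Cauchy's formula for $h(z)$ gives $|h(z)|\le C\max_j|Y_j(z_j)|\sup_\Delta|h|$. ∎

### 3.1 Arbitrary systems

We perturb the equations so that they hardly change on $|\zeta|\le N$, but have only real roots over one distant real value of $\zeta_1$. Let $r=N^{-\nu A-q}$ and
$$\tilde E_j(\zeta',z)=E_j(\zeta',z)+\frac{r}{\zeta_1-3N}\big(Z(z)-E_j(\zeta',z)\big). \tag{7}$$
We consider these polynomials for $\zeta'$ in the set
$$U=\{r/100\le|\zeta_1-3N|\le8N\}\times\{|\zeta_2|,\dots,|\zeta_t|\le6N\}.$$
They are monic in $z$, and the coefficient of $z^{q-l}$ is $O(N^l)$. Their roots are therefore $O(N)$. Moreover,
$$|\tilde E_j(\zeta',\zeta_j)-E_j(\zeta',\zeta_j)|\le CN^{-\nu A}\qquad(|\zeta|\le N). \tag{8}$$

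*Choice of the weights.* Let $\Lambda_0\subset[0,1]$ have $D$ points. Let $\Lambda_1$ consist of an even number $D_1$ of real points within $r/100$ of $3N+r$. At $\zeta_1=3N+r$ we have $\tilde E_j=Z$. So if $\Lambda_1$ is close enough to $3N+r$, each $\tilde E_j(w',\cdot)$ has $q$ simple real roots for every $w'\in\Lambda_1\times\Lambda_0^{t-1}$. Define
$$\Lambda=\{w:\ w'\in\Lambda_1\times\Lambda_0^{t-1},\ \tilde E_j(w',w_j)=0\text{ for }j>t\}\subset\mathbb R^s,$$
and let $W$ be spanned by the $e^{w\cdot x}$ with $w\in\Lambda$. Note that $|\Lambda|=D_1D^{t-1}q^{s-t}$.

Let $\mu$ be as in Proposition 1. Put $R(\zeta)=\mathcal R[\hat\mu(\zeta',\cdot)](\zeta'')$, formed with $Y_j=\tilde E_j(\zeta',\cdot)$, and fix $|\zeta''|\le2N$. By (6), $R$ is holomorphic in $\zeta'\in U$ and bounded there by $e^{CN}$. It vanishes on $\Lambda_1\times\Lambda_0^{t-1}$, because $\hat\mu$ vanishes on $\Lambda$. We show that $R$ is very small for $|\zeta'|\le N$. The constants in this argument do not depend on $D$ or $D_1$.

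*The variables $\zeta_2,\dots,\zeta_t$.* Let $R^*$ be the interpolant of $R$ in these variables on the grid $\Lambda_0^{t-1}$. Apply the formula (6) to them, with the polynomial $\prod_{a\in\Lambda_0}(z-a)$ and circles of radius $6N$. When $|\zeta_2|,\dots,|\zeta_t|\le N$, the quotients in that formula have modulus at most $2^{-D}$. Hence
$$|R-R^*|\le 2^{-D}e^{CN},\qquad |R^*|\le e^{CN}. \tag{9}$$
Also, $R^*=0$ whenever $\zeta_1\in\Lambda_1$.

*The variable $\zeta_1$.* Regard $R^*$ as a function of $u=(\zeta_1-3N)/r$ on the annulus $1/100\le|u|\le8N/r$. It has $D_1$ zeros $u_l$ within $1/100$ of $1$. The function
$$b(u)=u^{-D_1/2}\prod_l(u-u_l)$$
has modulus at least $9^{D_1}$ on $|u|=1/100$ and on $|u|=100$. On $|u|=1$ its modulus is at most $(2.01)^{D_1}$. The maximum principle for $R^*/b$ gives $|R^*|\le4^{-D_1}e^{CN}$ on $|u|=1$.

If $|\zeta_1|\le N$, then $1\le|u|\le4N/r$. The three circles theorem now gives
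$$|R^*|\le \exp\Big(CN-\frac{cD_1}{\log(8N/r)}\Big). \tag{10}$$

By (9) and (10), we can choose $D=O(N)$ and $D_1=O(N\log N)$ so that $|R|\le e^{-N}$ for $|\zeta'|\le N$ and $|\zeta''|\le2N$. Since $|\hat\mu|\le e^H$, Lemma 2 and (8) give (5).

### 3.2 Homogeneous systems

Now let $F$ be homogeneous and take $Y_j=E_j(\zeta',\cdot)$. Then $R(\zeta)=\int u_\zeta\,d\mu$, where $u_\zeta(x)$ is given by (6) with $G(u)=e^{\zeta'\cdot x'+u\cdot x''}$ and $z=\zeta''$.

Applying $E_j(\partial)$ cancels the $j$-th denominator in (6), so $E_j(\partial)u_\zeta=0$. By homogeneity, the Taylor polynomial of $u_\zeta$ of degree $D-1$ lies in $W_D+iW_D$. For $|\zeta|\le2N$ we have $|u_\zeta(x)|\le Ce^{CN|x|}$ on $\mathbb C^s$. By Cauchy's estimates, the Taylor remainder is at most $e^{-N}$ on $\Omega$ for a suitable $D=O(N)$.

Thus $|R|\le e^{-N}$ on $|\zeta|\le2N$ if $\mu$ annihilates $W_D$, and Lemma 2 gives (5). This completes the proof of Proposition 1. ∎

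The next lemma combines the least space of de Boor and Ron [10] with the small-weight limit used in [2].

**Lemma 3.** *Let $F$ be homogeneous and let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial. There are $b\in\mathbb R$ and a set $\Lambda\subset\mathbb R^s$ of $D^tq^{s-t}$ points such that every $u\in W_D$ is a uniform limit on $\Omega$, as $\epsilon\to0$, of linear combinations of the functions $\sigma(b+\epsilon w\cdot x)$, $w\in\Lambda$.*

*Proof.* Since $E_j(0,z)=z^q$, we can choose a set $\Lambda_0$ of $D$ real points so close to $0$ that the equations
$$\prod_{a\in\Lambda_0}(w_j-a)=0\quad(j\le t),\qquad E_j(w',w_j)-w_j^q+Z(w_j)=0\quad(j>t) \tag{11}$$
have $D^tq^{s-t}$ distinct real solutions. Let $\Lambda$ be this set.

Every $h=\sum_{w\in\Lambda}c_we^{w\cdot x}$ is annihilated by the operators whose symbols are the left sides of (11). So the lowest non-zero homogeneous term $h_\downarrow$ of its Taylor series is annihilated by their principal parts. That is, $h_\downarrow\in W_D$.

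These lowest terms span a space of dimension $|\Lambda|$, because the exponentials are linearly independent. On the other hand, an element of $W_D$ is determined by its derivatives at $0$ of order less than $D$ in each $x_j$, $j\le t$, and less than $q$ in each $x_j$, $j>t$. Hence $\dim W_D\le|\Lambda|$, and the lowest terms span $W_D$.

There is a point $b$ at which no derivative of $\sigma$ vanishes (see [1, §3]). If $h_\downarrow$ has degree $l$, Taylor's formula gives
$$\frac{1}{\epsilon^l\sigma^{(l)}(b)}\sum_{w\in\Lambda}c_w\,\sigma(b+\epsilon w\cdot x)\longrightarrow h_\downarrow(x)$$
uniformly on $\Omega$. ∎

## 4 Upper bounds for $\varepsilon_n$

We pass from exponential solutions to all solutions by means of the following case of Skoda's division theorem.

**Theorem 3.** ([11]) *Let $\varphi$ be plurisubharmonic on $\mathbb C^s$. Let $G$ and $\Gamma=(\Gamma_0,\dots,\Gamma_l)$ be entire, with $l\le s$. If $I=\int|G|^2|\Gamma|^{-4l-2}e^{-\varphi}<\infty$, then $G=\sum_j\Gamma_jQ_j$ with entire functions $Q_j$ satisfying $\int|Q|^2|\Gamma|^{-4l}e^{-\varphi}\le2I$.*

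Fix a probability density $\chi\in C_c^\infty(B_1)$. Let $\ell=\lceil\nu A\log N\rceil$, and let $\psi$ be the $\ell$-fold convolution of the uniform probability measure on $[-1/(\ell\sqrt s),1/(\ell\sqrt s)]^s$. It is supported in the closed unit ball. From $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min(1,1/|z|)$ we get
$$|\hat\psi(\zeta)|\le e^{|\operatorname{Re}\zeta|}\min\{1,(s\ell/|\zeta|)^\ell\}. \tag{12}$$
Put $\kappa=\psi*\chi$, so that $\|\kappa\|_\infty\le\|\chi\|_\infty$. We write $\psi_\delta$ and $\chi_\delta$ for the images of these probability measures under $y\mapsto\delta y$.

**Proposition 2.** *Let $W$ be either space of Proposition 1, and let $es\ell/N\le\delta\le1$. Let $u$ be a real integrable solution of $F_j(\partial)u=0$, $j>t$, in the interior of $\Omega+B_{3\delta}$. Then the function*
$$\tilde u(x)=\int u(x+\delta y)\kappa(y)\,dy$$
*lies within $CN^{A_0-A}\|u\|_1$ of $W$ in $C(\Omega)$. The exponent $A_0$ depends only on $s$ and $d$.*

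*Proof.* By the Hahn–Banach theorem, it suffices to bound $\int\tilde u\,d\mu$ for the measures $\mu$ of Proposition 1. Put
$$G(\zeta)=\hat\mu(\zeta)\hat\psi(\delta\zeta),\qquad \Gamma=(N^{-A},F_{t+1},\dots,F_s),\qquad H_\delta=H+\delta|\operatorname{Re}\zeta|.$$
Then $|G|\le C|\Gamma|^\nu e^{H_\delta}$ on all of $\mathbb C^s$. For $|\zeta|\le N$ this follows from (5). For $|\zeta|\ge N$ it follows from (12), since $e^{-\ell}\le N^{-\nu A}$.

Apply Theorem 3 with $l=s-t$ and $\varphi=2H_\delta+(s+1)\log(1+|\zeta|^2)$. As $4l+2=2\nu$, we have $I\le C$. Therefore
$$G=N^{-A}Q_0+\sum_{j>t}F_jQ_j .$$
Since $|\Gamma|\le C(1+|\zeta|)^d$, the mean value inequality on unit balls gives
$$|Q_j(\zeta)|\le C(1+|\zeta|)^{A_1}e^{H_\delta(\zeta)},\qquad A_1=2ds+s+1.$$
By the Paley–Wiener–Schwartz theorem, $Q_j=\hat\omega_j$ for distributions $\omega_j$ supported in $\Omega+\overline{B_\delta}$.

The function $v(x)=\int u(x+\delta y)\chi(y)\,dy$ is a smooth solution near this set. Hence
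$$\int\tilde u\,d\mu=\langle\mu*\psi_\delta,v\rangle=N^{-A}\langle\omega_0,v\rangle+\sum_{j>t}\langle\omega_j,F_j(\partial)v\rangle=N^{-A}\int(\omega_0*\chi_\delta)\,u .$$
Fourier inversion gives $\|\omega_0*\chi_\delta\|_\infty\le C\delta^{-A_1-s}\le CN^{A_1+s}$. ∎

*Proof of the upper bounds in Theorem 1.* Take $A=A_0+\alpha$ and $\delta=es\ell/N$, with $N$ so large that $m\delta\le1/2$. For $f\in H_p^\alpha(\mathcal P)$ and $1\le l\le m$, put
$$f_l(x)=\int f\big((1-l\delta)x+l\delta y\big)\kappa(y)\,dy .$$
By convexity, all arguments of $f$ lie in $\Omega$. We have
$$f(x)+\sum_{l=1}^m(-1)^l\binom ml f_l(x)=(-1)^m\int\Delta_{\delta z}^mf(x)\,\kappa(x+z)\,dz.$$
By Minkowski's inequality, the right side has $L^p$ norm at most $C\delta^\alpha$.

Let $\lambda=1-l\delta$. The function $u(x)=f(\lambda x)$ is defined on $\Omega/\lambda\supset\Omega+B_{3l\delta/\lambda}$. It solves the system with symbols $\lambda^dF_j(\zeta/\lambda)$, which has the form (4) with bounded coefficients. Moreover, $f_l$ is the function $\tilde u$ of Proposition 2, with $l\delta/\lambda$ in place of $\delta$. So $f_l$ lies within $CN^{-\alpha}$ of the corresponding space $W$.

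Adding these $m$ spaces gives one space, independent of $f$, that approximates the whole class within $C(\log N/N)^\alpha$. It is spanned by at most $CN^t\log N$ real exponentials, and
$$e^{w\cdot x}=\lim_{b\to+\infty}e^b\sigma(w\cdot x-b)$$
uniformly on $\Omega$. The approximants form a bounded subset of a finite-dimensional space, so one large $b$ serves for all of them. Taking $N\asymp(n/\log n)^{1/t}$ proves the upper bound in (2).

In the homogeneous case all $m$ spaces equal $W_D$. Lemma 3, with one sufficiently small $\epsilon$, realizes the approximants to any desired precision with $CN^t$ neurons. We then take $N\asymp n^{1/t}$. Small values of $n$ are covered by enlarging $C$. ∎

## 5 Lower bounds for $\varepsilon_n$

Solutions may oscillate only in a thin layer near the boundary, so the class need not contain the disjoint bumps used in [5]. We count sign assignments at one scale and then iterate over nested domains. The count uses Warren's theorem, together with the fact that logistic networks become rational in their parameters on a grid [4, 12].

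**Theorem 4.** ([13]) *If $L\ge l$, then $L$ real polynomials of degree at most $D$ in $l$ variables have at most $(4eDL/l)^l$ consistent non-zero sign assignments.*

**Lemma 4.** *There are constants $C_0,C$ with the following property. Let $0<\eta\le B$. Let $v_1,\dots,v_K$ be functions on $\Omega$ that are bounded by $B$, are $B$-Lipschitz, and have $L^p$ distance less than $\eta$ from $\Pi_n$. If they are $C_0\eta$-separated in $L^p$, then $K\le(2B/\eta)^{Cn}$.*

*Proof.* Choose networks $g_l$ with $\|v_l-g_l\|_p\le\eta$, and let $h=\eta/B$. For $y\in[0,h)^s$, let $\|\cdot\|_y$ be the $\ell^p$ norm on the grid $\Omega\cap(y+h\mathbb Z^s)$, with mass $h^s$ at each point.

For $p<\infty$, the mean of $\|v\|_y^p$ over $y$ is $\|v\|_p^p$. Hence for some $y$ at least $K/2$ indices satisfy $\|v_l-g_l\|_y\le2\eta$. For $p=\infty$ all indices do. We keep only these indices. Every point of $\Omega$ lies within $Ch$ of the grid, so
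$$\|v_l-v_{l'}\|_p\le C\big(\|v_l-v_{l'}\|_y+\eta\big).$$

Choose levels $z$ spaced by $\eta$ across $[-2B,2B]$, avoiding the values of the $g_l$ on the grid. Suppose that $g_l(x)-z$ and $g_{l'}(x)-z$ have the same sign for every grid point $x$ and every level $z$. Then the truncations of $g_l$ and $g_{l'}$ to $[-B,B]$ differ by at most $\eta$ on the grid. Truncation does not increase the approximation error, so $\|v_l-v_{l'}\|_p\le C\eta$. For $C_0$ large, distinct indices therefore give distinct sign assignments.

Write the grid points as $x_0+h\beta$, with integers $0\le\beta_j\le C/h$. Then
$$\sigma(w_k\cdot x+b_k)=\frac1{1+c_kz_k^\beta},\qquad c_k=e^{-w_k\cdot x_0-b_k},\quad z_{kj}=e^{-hw_{kj}}.$$
After multiplication by the positive common denominator, each $g(x)-z$ is a polynomial of degree at most $Cn/h$ in the $n(s+2)$ variables $a_k,c_k,z_{kj}$. There are at most $Ch^{-s-1}$ such polynomials. Theorem 4 gives the result. If there are fewer polynomials than variables, the bound $2^{n(s+2)}$ suffices. ∎

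*Proof of the lower bound in Theorem 1.* Let $J$ be a large integer. For $0\le j\le J$, put $\Omega_j=(1+j/J)\Omega$, and let $X_j$ be the space of real solutions of $\mathcal P$ in $L^p(\Omega_j)$. The operator
$$Su(x)=\int u(x+y/J)\chi(y)\,dy$$
maps $X_{j+1}$ into $X_j$. If $\|u\|_p\le1$, then $Su$ and its gradient are bounded by $CJ^{s+1}$. Also $\|Su\|_p\le1$ and
$$\|\Delta_h^mSu\|_p\le C\min(1,J|h|)^m\le CJ^\alpha|h|^\alpha .$$
The set $\Omega_j$ is a union of $2^s$ translates of $\Omega$. On each of them, $Su$ is a translate of a member of $C_1J^\alpha H_p^\alpha(\mathcal P)$.

Let $\eta$ be a small constant, to be fixed below, and suppose that
$$C_1J^\alpha\,\varepsilon_n\big(H_p^\alpha(\mathcal P)\big)_p<\eta. \tag{13}$$
Apply Lemma 4 on each translate and intersect the resulting covers. This shows that the image under $S$ of the unit ball of $X_{j+1}$ is covered by $J^{C(\eta)n}$ balls of $X_j$ of radius $C_2\eta$, where $C_2$ does not depend on $\eta$. By linearity these covers can be composed. Thus the image under $S^J$ of the unit ball of $X_J$ is covered by
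$$J^{C(\eta)nJ}\ \text{ balls of radius }(C_2\eta)^J. \tag{14}$$

We now exhibit a large separated subset of this image. By Lemma 1, for each $k\in\mathbb Z^t$ with $1\le k_j\le cJ$ there is a point $\zeta(k)\in V$ with $\zeta'(k)=2\pi ik$ and $|\zeta(k)|\le J/4$. The operator $S$ multiplies $e^{\zeta(k)\cdot x}$ by $\hat\chi(\zeta(k)/J)$, which has modulus at least $1/2$. So, for a suitable $C_3$, the image contains all the functions
$$e^{-C_3J}\operatorname{Re}\sum_k\theta_k\,e^{\zeta(k)\cdot x},\qquad\theta_k\in2^{-J}\{1,\dots,2^J\}.$$
There are at least $2^{cJ^{t+1}}$ of them. Taking Fourier coefficients in $x'\in[0,1]^t$, for each fixed $x''\in[0,1]^{s-t}$, shows that they are $e^{-C_4J}$-separated in $L^p(\Omega)$.

Fix $\eta$ with $C_2\eta\le e^{-C_4}/3$. Each ball in (14) then contains at most one of these functions, so $J^t\le Cn\log J$. This is false for $J=\lceil C_5(n\log n)^{1/t}\rceil$ with $C_5$ large. Hence (13) fails for this $J$, which is the required bound. ∎

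## 6 Approximation with restricted outer weights

We prove Theorem 2. A windowed Fourier transform turns each neuron into a few undamped exponentials with polynomial amplitudes. Such sums cannot concentrate at a boundary point, whereas the transform of a suitable solution does.

We return to the cube. After a rigid motion and a rescaling of $\xi$, we may assume that
$$\{x_1\ge0,\ |x|\le1/2\}\subset\Omega\subset\{x_1\ge0\},$$
and that $P_0(\rho,0,\dots,0,1)$ is a non-zero polynomial with a root in $\operatorname{Im}\rho>0$. We write $x=(x',x_s)$.

### 6.1 A concentrated solution

Let $N$ be large, and let $\xi$ range over a small fixed ball about $0$ in $\mathbb R^{s-2}$. By Rouché's theorem, the equation $P(iN\rho,iN\xi,iN)=0$ has a root $\rho(\xi)$ with $|\rho(\xi)|\le C$ and $\operatorname{Im}\rho(\xi)\ge c$. We choose this root measurably.

Let $U_0(x')$ be the mean over $\xi$ of $\exp\big(iN(\rho(\xi),\xi)\cdot x'\big)$; for $s=2$ there is nothing to average. Then $U(x)=e^{iNx_s}U_0(x')$ solves $P(\partial)U=0$. For $x_1\ge0$ we have
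$$U_0(0)=1,\qquad|U_0|\le1,\qquad|\nabla U_0|\le CN. \tag{15}$$
Plancherel's theorem in $x_2,\dots,x_{s-1}$, together with the decay $e^{-cNx_1}$, gives
$$\|\partial^\gamma U\|_{L^2(\Omega)}\le CN^{|\gamma|-(s-1)/2}\qquad(|\gamma|\le m). \tag{16}$$

Fix small constants $c_0$ and $\beta\le1/4$. Let $T$ be large, let $N\ge T^3$, and put $L=c_0/T$. For $y$ in the box $\mathcal B=[0,\beta]\times[-\beta,\beta]^{s-1}$, set
$$\tau(y)=N(1+y_s),\qquad \bar x(y)=\frac{c_0}{N}e_1+\frac{y'}{1+y_s}\in\mathbb R^{s-1}.$$
Let $\pi_y$ be the Gaussian measure with mean $(\bar x(y),0)$ and independent coordinates. Its standard deviation is $L/N$ in each coordinate of $x'$, and $L$ in $x_s$. Define
$$G_h(y)=\int_\Omega h(x)\,e^{-i\tau(y)x_s}\,d\pi_y(x).$$

Outside an event of probability at most $2se^{-T^2/2}$, every coordinate lies within $T$ standard deviations of its mean. The point $x$ then lies in the half-ball $\{x_1\ge0,\ |x|\le1/2\}$. By (15), for $c_0$ small,
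$$|G_U(0)|\ge1/2. \tag{17}$$
The Cauchy–Schwarz inequality gives the first estimate below. The second follows from Plancherel's theorem in $x_s$, Young's inequality in $x'$, and the change of variables $y\mapsto(\bar x,\tau)$:
$$|G_h(0)|\le CT^{s/2}N^{(s-1)/2}\|h\|_2,\qquad \|G_h\|_{L^2(\mathcal B)}\le CTN^{-1/2}\|h\|_2. \tag{18}$$

### 6.2 An inequality for networks

The next lemma is a boundary version of the Nikolskii inequality for shift-invariant spaces [14]. Let $\mathcal S=[0,\infty)\times[-\beta,\beta]^{s-1}$.

**Lemma 5.** *Let $\mathcal K$ be a finite-dimensional translation-invariant space spanned by functions $Q(y)e^{i\omega\cdot y}$, with $Q$ a polynomial and $\omega\in\mathbb R^s$. For $\Phi\in\mathcal K$ and $\gamma>0$,*
$$|\Phi(0)|^2\le2\gamma\,\beta^{1-s}\dim\mathcal K\int_{\mathcal S}|\Phi|^2e^{-2\gamma y_1}\,dy.$$

*Proof.* Let $(\phi_l)$ be an orthonormal basis of $e^{-\gamma y_1}\mathcal K$ in $L^2([0,\infty)\times[-\beta/2,\beta/2]^{s-1})$. The operator $\partial_1$ preserves this space, and its eigenvalues have real part $-\gamma$. Integration in $y_1$ gives
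$$\int_{[-\beta/2,\beta/2]^{s-1}}\sum_l|\phi_l(0,z)|^2\,dz=-2\operatorname{Re}\operatorname{tr}\partial_1=2\gamma\dim\mathcal K .$$
Choose a point $z$ where the integrand is at most its mean. Apply the Cauchy–Schwarz inequality at $(0,z)$ to the function $e^{-\gamma y_1}\Phi(y-(0,z))$. ∎

**Lemma 6.** *For a logistic network $g$ as in (1), with $\|a\|=\sum_k|a_k|$,*
$$|G_g(0)|\le C\sqrt n\,T^{3s+4}\Big(N^{-1/2}\|g\|_{L^2(\Omega)}+\|a\|e^{-T^2/2}\Big).$$

*Proof.* Write one neuron as $h(\theta\cdot x)$, with $|\theta|=1$ and $\theta_s\ge0$. For a constant neuron take $\theta=e_1$. Replacing $\Omega$ by the slab $|\theta\cdot x|\le1$ changes its transform on $\mathcal B$ by $O(e^{-T^2/2})$. Conditioning on $u=\theta\cdot x$, the modified transform equals
$$e^{-\tau^2\varrho^2/2}\int_{-1}^1h(u)\,\frac{e^{-(u-\bar u)^2/(2v^2)}}{\sqrt{2\pi}\,v}\,e^{-i\tau\lambda(u-\bar u)}\,du, \tag{19}$$
where $\bar u=\theta'\cdot\bar x(y)$ and
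$$v^2=L^2\Big(\theta_s^2+\frac{|\theta'|^2}{N^2}\Big),\qquad\lambda=\frac{L^2\theta_s}{v^2},\qquad\varrho^2=\frac{L^4|\theta'|^2}{N^2v^2}.$$

If $\theta_s\le c_0T^{-2}/4$, then $N^2\varrho^2\ge4T^2$. In that case (19) has modulus at most $e^{-T^2/2}$, and we discard the neuron.

Otherwise $v\ge cT^{-3}$, and $h(u)=\sigma(\omega(u-u_0))$ with $\omega$ and $u_0$ real. Split $[-1,1]$ at $u_0$ if $u_0$ is an interior point. Deform each interval into the other two sides of the right isosceles triangle below it. These triangles lie in the double sector $|\operatorname{Im}u|\le|\operatorname{Re}u-u_0|$, where $h$ is holomorphic and bounded by an absolute constant.

Each of the at most four sides has one real endpoint $u_*$. Its contribution to (19) has the form
$$e^{i\lambda\tau(\bar u-u_*)}\,\Psi(y),$$
where the integral defining $\Psi$ contains the factor $e^{-i\tau\lambda(u-u_*)}$. The phase $\lambda\tau(\bar u-u_*)$ is a real affine function of $y$. This is the reason for the choice of $\bar x(y)$.

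The amplitude $\Psi$ is holomorphic on the complex polydisc $|y_j|\le1/2$. There $|\arg\tau|\le\pi/6$, while $u-u_*$ has argument $-\pi/4$ or $-3\pi/4$. Hence both $e^{-i\tau\lambda(u-u_*)}$ and $e^{-\tau^2\varrho^2/2}$ have modulus at most $1$, and
$$|\Psi|\le Cv^{-1}e^{C/v^2}\le e^{CT^6}.$$
By Cauchy's estimates, a Taylor polynomial of degree $O(T^6)$ approximates $\Psi$ within $e^{-T^2}$ on $\mathcal B$. This polynomial is bounded by $e^{CT^6(1+y_1)}$ on $\mathcal S$.

Summing over the neurons, we obtain a space $\mathcal K$ as in Lemma 5 and a function $\Phi\in\mathcal K$ such that
$$\dim\mathcal K\le CnT^{6s},\qquad |G_g-\Phi|\le C\|a\|e^{-T^2/2}\ \text{ on }\mathcal B,\qquad|\Phi|\le\|a\|e^{CT^6(1+y_1)}\ \text{ on }\mathcal S.$$
Apply Lemma 5 with $\gamma$ a large multiple of $T^6$. The part $y_1\ge\beta$ of the integral is at most $\|a\|^2e^{-T^2}$. The part over $\mathcal B$ is bounded by means of (18). ∎

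*Proof of Theorem 2.* By (16) and (17), one of the real and imaginary parts of $cN^{(s-1)/2-\alpha}U$ is a function $f\in H_2^\alpha(\{P\})$ with
$$\|f\|_2\le N^{-\alpha},\qquad|G_f(0)|\ge c_1N^{(s-1)/2-\alpha}.$$
Suppose that $g\in\Pi_n$ has $|a_k|\le e^M$ and $\|f-g\|_2\le\epsilon N^{-\alpha}$, with $\epsilon\le1$. Apply (18) to $f-g$ and Lemma 6 to $g$, and divide by $N^{(s-1)/2-\alpha}$. This gives
$$c_1\le CT^{s/2}\epsilon+CT^{3s+4}(n/N^s)^{1/2}+CT^{3s+4}n^{3/2}N^\alpha e^{M-T^2/2}.$$

Take $T=C_1\sqrt M$ and $N=T^{11}n^{1/s}$. Since $s\ge2$, the second term is at most $C/T$. Since $M\ge\log n$, the second and third terms are both below $c_1/4$ when $C_1$ is large. Thus $\epsilon\ge cT^{-s/2}$, and every admissible network satisfies
$$\|f-g\|_2\ge c\,T^{-s/2-11\alpha}\,n^{-\alpha/s}.$$
This is (3). ∎
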